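# Universal Local Statistics from the Eigenvalue Density for Random Normal Matrices

Claude

*Autonomous unpublished manuscript*

## Abstract

Normal matrix models with eigenvalue distribution $|\Delta(z)|^2\prod d\mu(z_i)$ are considered, where the weight $\mu$ is an arbitrary measure that may change arbitrarily with the size of the matrix. Hermitian, unitary and discrete ensembles are included. It is shown that if the mean eigenvalue density converges on some scale, then all correlation functions converge on that scale, and their limit depends only on the limiting density. The limiting density is assumed to have polynomial growth and no atom of mass one or more. Thus the Ginibre, sine, Airy and Bessel limits are each equivalent to convergence of the one-point function. As an application, if the normalized global density converges in $L^1$ on the plane, the unfolded level spacing distribution converges to that of the Ginibre ensemble.

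## I. Introduction

Random matrix theory rests on the expectation that the weight of an ensemble fixes the mean density of levels, and that nothing else about the weight survives in the local statistics [1]. For complex eigenvalues the standard of comparison is the Ginibre ensemble [2], whose cubic level repulsion is used as a signature of dissipative quantum chaos [3]. Oas [4] argued that repulsion is at least cubic for normal matrices with a general rotationally symmetric weight. He also suggested that a rescaling might make the entire spacing distribution universal.

Universality has since been established one regime at a time, under hypotheses on the weight. For sufficiently regular potentials the bulk of the normal matrix model was treated in [5–7], and the edge in [8]. The Hermitian case is surveyed in [9].

The closest precedent for the present work is due to Lubinsky [10]. For a fixed compactly supported measure on the line, with a positive continuous density near the point studied, he showed that the sine kernel limit is equivalent to the corresponding limit of the kernel on the diagonal. This was developed further in [11]. Eichinger, Lukić and Woracek [12] obtained necessary and sufficient conditions for regularly varying scaling limits of a fixed measure on the line. In the plane, Ameur, Kang and Makarov [13] studied limiting kernels for smooth potentials by normal families. All of these results use information about the local form of the weight.

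In this paper no such information is used. The following will be shown.

*For any sequence of weights, if the mean eigenvalue density converges vaguely to a measure of polynomial growth whose atoms have mass less than one, then the eigenvalue process converges, and its limit depends only on that measure.*

For finitely many particles, the fact that the density determines the state is a convexity statement of Hohenberg–Kohn type [14]. A rotationally symmetric uniqueness theorem for constant density in the whole plane is given in [15]. The difficulty here is that the density is known only in a microscopic window, and only weakly, while almost all the eigenvalues lie outside the window and act on it through a long range force.

In section II the ensembles are defined. In section III limiting kernels are constructed. In section IV two limits with the same density are compared and the main theorem is obtained. Level spacings are treated in section V.

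## II. Probability Distributions and Correlation Functions

An *ensemble* is a pair $(\mu,N)$, where $\mu$ is a positive measure on $\mathbb C$ with at least $N$ points in its support and $\int(1+|z|)^{2N-2}d\mu<\infty$. Its eigenvalues have the distribution

$$
\frac1Z\,|\Delta(z)|^2\prod_{i=1}^N d\mu(z_i),\qquad \Delta(z)=\prod_{i<j}(z_j-z_i).
$$

The model of [4] has $d\mu=e^{-V}d^2z$. Measures on the line, the circle or a lattice give Hermitian, unitary or discrete ensembles. An affine change of variable takes an ensemble to an ensemble, so any rescaling is regarded as part of $\mu$.

Let $\mathcal H\subset L^2(\mu)$ be the space of polynomials of degree less than $N$, with reproducing kernel $K(z,w)$. Inner products are linear in the first argument. We write

$$
K(z)=K(z,z),\qquad k_a=\frac{K(\cdot,a)}{\sqrt{K(a)}},\qquad P(z,w)=\frac{K(z,w)}{\sqrt{K(z)K(w)}} .
$$

Thus $\|k_a\|=1$ and $\langle f,k_a\rangle=f(a)/\sqrt{K(a)}$. The mean density is the measure $d\rho=K(z)\,d\mu$. The $l$-point correlation measure is $r_l\,\rho^{\otimes l}$, where

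$$
r_l(z_1,\dots,z_l)=\det[P(z_i,z_j)]_{i,j\le l},\qquad 0\le r_l\le1 .
$$

Given an eigenvalue at $a$, the others have correlation measures $r_{l+1}(a,\cdot)\rho^{\otimes l}$.

A *gauge change* replaces $\mathcal H$ by $e^{-H}\mathcal H$ and $\mu$ by $|e^{H}|^2\mu$, with $H$ a polynomial. It leaves $\rho$ and every $r_l$ unchanged.

Let $D(a,R)$ be the disc of radius $R$ about $a$, and $D_R=D(0,R)$. A nonzero Radon measure $\rho$ on $\mathbb C$ will be called *admissible* if

- **(A1)** $\rho(\{a\})<1$ for every $a$;
- **(A2)** $\rho(D_R)\le CR^C$ for some $C$ and all $R\ge1$.

From now on $(\mu_n,N_n)$ is a sequence of ensembles whose mean densities $\rho_n$ converge vaguely to an admissible $\rho$. Nothing else is assumed about $\mu_n$ or $N_n$.

## III. Limiting Kernels

Normal families of kernels and their limiting spaces of entire functions are used in [10,13]. There, compactness comes from the weight. Here it has to come from the density.

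**Lemma 1.** *Along a subsequence, and after gauge changes, $K_n(z,w)$ converges locally uniformly to a kernel $K(z,w)\not\equiv0$.*

*Proof.* We first drop the index $n$. By Heine's formula,

$$
K(z)=\mathrm{const}\int\prod_{i=1}^{N-1}|z-w_i|^2\,|\Delta(w)|^2\prod_i d\mu(w_i).
$$

At $z=a$ the normalized integrand is the law of the remaining eigenvalues given one at $a$. Its mean density is $\rho-B_a$, where $B_a=|P(\cdot,a)|^2\rho$ is a probability measure with $B_a\le\rho$.

The function $L(a)=\int\log^+|a-w|^{-1}d\rho(w)$ is finite almost everywhere. When $L(a)$ and $L(z)$ are finite, Jensen's inequality gives

$$
\log\frac{K(z)}{K(a)}\ge2\int\log\left|\frac{z-w}{a-w}\right|d(\rho-B_a)(w).
$$

Put $U(z)=\int\log\frac{|z-w|}{1+|w|}\,d\rho(w)$ and $v=\log K-2U$. Then

$$
v(a)-v(z)\le2\int\log\left|\frac{z-w}{a-w}\right|dB_a(w)\le2\log(1+|z-a|)+2L(a). \tag{1}
$$

Now restore $n$. Since $\int_{D_R}L_n\,d^2a\le C\rho_n(D_{R+1})$, inequality (1) and its transpose show that $v_n$, minus a suitable constant, is bounded in $L^1(D_R)$ for each $R$. Also $\nabla^2U_n=2\pi\rho_n$. Hence the positive measures $\nabla^2\log K_n$ are locally uniformly bounded. Along a subsequence they converge vaguely to $\nabla^2W$, for some subharmonic function $W$ on $\mathbb C$.

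By the Riesz decomposition, on each disc $\log K_n-W$ is harmonic up to an error that tends to zero in $L^1$. Approximate the harmonic parts by harmonic polynomials and take a diagonal sequence. This gives polynomials $H_n$ with $\log K_n-2\operatorname{Re}H_n\to W$ in $L^1_{\rm loc}$.

After these gauge changes, $\log K_n$ is locally uniformly bounded above by the submean inequality. Since $|K_n(z,w)|^2\le K_n(z)K_n(w)$, Montel's theorem applies. The limit is not zero, for otherwise $\log K_n\to-\infty$ locally uniformly. ∎

We call $K$ a *limit with density $\rho$*. Let $\mathcal H$ now be the Hilbert space of entire functions with kernel $K$, and let $\mathcal D$ be the closure of $\{h\in\mathcal H: zh\in\mathcal H\}$. The next lemma includes the division property familiar from de Branges spaces [16].

**Lemma 2.** *We have $K(z)>0$ everywhere. With $d\mu=d\rho/K(z)$, the following hold.*

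*(a) $0<\int|f|^2d\mu\le\|f\|^2$ for every nonzero $f\in\mathcal H$.*

*(b) If $f\in\mathcal H$ and $f(b)=0$, then $h=f/(z-b)$ lies in $\mathcal D$, and $\|h\|^2=\int|h|^2d\mu\le C_b\|f\|^2$ with $C_b$ locally bounded in $b$.*

*(c) $\mathcal D^\perp$ has dimension at most one. Let $\xi$ be a unit vector spanning it, or $\xi=0$ if $\mathcal D=\mathcal H$. There is $\theta\ge0$, with $\theta=0$ if $\xi=0$, such that*

$$
\|f\|^2=\int|f|^2d\mu+\theta\,|\langle f,\xi\rangle|^2\qquad(f\in\mathcal H).
$$

*Proof.* Two general facts are used. First, every $f\in\mathcal H$ is a locally uniform limit of $f_n\in\mathcal H_n$ with $\|f_n\|\to\|f\|$. This is clear for finite combinations of kernels, and follows in general by a diagonal argument. Second, a pointwise limit $h$ of $h_n\in\mathcal H_n$ belongs to $\mathcal H$, with $\|h\|\le\liminf\|h_n\|$, whenever this lower limit is finite. This follows by testing against finite combinations of kernels.

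Let $f\ne0$ and $f(b)=0$. By Hurwitz's theorem $f_n$ has a zero $b_n\to b$. Then $h_n=f_n/(z-b_n)\in\mathcal H_n$ converges locally uniformly to $h$. By (A1) there are $\epsilon>0$ and $\vartheta<1$, locally uniform in $b$, with $\rho(\overline{D(b,\epsilon)})\le\vartheta$. Since $|h_n|^2\mu_n\le\|h_n\|^2\rho_n$, for large $n$ we have

$$
\|h_n\|^2\le\rho_n(D(b,\epsilon))\,\|h_n\|^2+4\epsilon^{-2}\|f_n\|^2 .
$$

So $h\in\mathcal H$ and $\|h\|^2\le C_b\|f\|^2$. Also $zh=f+bh\in\mathcal H$, so $h\in\mathcal D$. Repeated division shows that the functions of $\mathcal H$ have no common zero. That is, $K(z)>0$.

It follows that $\mu_n\to\mu$ vaguely, which gives $\int|f|^2d\mu\le\|f\|^2$. Moreover $\int_{|z|>R}|h_n|^2d\mu_n=O(R^{-2})$ uniformly in large $n$. Hence $\|h\|^2\le\lim\|h_n\|^2=\int|h|^2d\mu$, and (b) is proved.

Suppose that $f\ne0$ vanishes on $\operatorname{supp}\rho$. Divide out completely its zero at some $b\in\operatorname{supp}\rho$. The quotient $h$ vanishes on the rest of the support, so (b) gives

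$$
\|h\|^2=\frac{|h(b)|^2}{K(b)}\rho(\{b\})<\|h\|^2 .
$$

This contradiction proves (a).

The form $\beta(f,f')=\langle f,f'\rangle-\int f\bar f'd\mu$ is nonnegative, and it vanishes on $\mathcal D$ by (b). By the Cauchy–Schwarz inequality $\beta(h,f)=0$ for $h\in\mathcal D$, $f\in\mathcal H$. So $\mathcal D^\perp$ is orthogonal to $\mathcal D$ in $L^2(\mu)$ as well.

Let $f_1,f_2\in\mathcal D^\perp$ be nonzero. The function $(f_1(z)f_2(a)-f_2(z)f_1(a))/(z-a)$ lies in $\mathcal D$. Pairing it with $f_1$ and $f_2$ shows that the matrix

$$
\left[\int\frac{a}{a-z}\,f_i\bar f_j\,d\mu(z)\right]_{i,j=1,2}
$$

is singular for almost every $a$. For any finite complex measure $\tau$,

$$
\frac1{R^2}\int_{R<|a|<2R}\left|\int\frac{a}{a-z}\,d\tau(z)-\tau(\mathbb C)\right|d^2a\le C\int\min\Big(1,\frac{|z|}R\Big)d|\tau|\to0
$$

as $R\to\infty$. Therefore the Gram matrix $[\int f_i\bar f_j\,d\mu]$ is singular. By (a), $f_1$ and $f_2$ are proportional. The formula in (c) follows with $\theta=\beta(\xi,\xi)$. ∎

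The number $\theta$ is the mass that $\xi$ has lost to infinity. To keep track of it we use the isometry

$$
V:\mathcal H\to L^2(\rho)\oplus\mathbb C,\qquad Vf=\big(f/\sqrt K,\ \sqrt\theta\,\langle f,\xi\rangle\big).
$$

For compactly supported $\varphi\in L^2(\rho)$ we have $V^*\varphi=\int\varphi(w)k_w\,d\rho(w)$.

Let $\Gamma=\gamma\oplus\gamma_\infty$ act by multiplication, where $\gamma$ is bounded with compact support and $\gamma_\infty\in\mathbb C$. Summing over an orthonormal basis of $\mathcal H$ gives the Hilbert–Schmidt norms

$$
\|\Gamma V\|_{HS}^2=\|V^*\Gamma\|_{HS}^2=\int|\gamma|^2d\rho+|\gamma_\infty|^2\theta . \tag{2}
$$

The function $\gamma$ enters (2) only through the density. This is the basis of the comparison.

## IV. Comparison of Two Limits

In this section the indices $0$ and $1$ label two limits with the same admissible density $\rho$. They may come from unrelated sequences of ensembles. Put

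$$
g(z)=\sqrt{K_0(z)/K_1(z)} .
$$

The plan is to move $\mathcal H_0$ approximately into $\mathcal H_1$ by multiplying with a cutoff $\chi$, at a cost governed by $g\,\bar\partial\chi$. We have no bound on $g$. However, one of the two directions is always cheap.

An *$R$-cutoff* is a function $\chi\in C_c^\infty(\mathbb C)$ with $\chi(0)=1$ and with $\bar\partial\chi$ supported in the open annulus $R<|z|<2R$. For a positive continuous function $G$, let $\sigma_R(G)$ be the infimum of $R\,\|G\bar\partial\chi\|_\infty$ over all $R$-cutoffs.

**Lemma 3.** *For every such $G$ and every $R$, $\ \sigma_R(G)\,\sigma_R(1/G)\le\frac14$.*

*Proof.* By scaling take $R=1$, and let $\Omega=\{1<|z|<2\}$. Consider all $\chi\in C_c^\infty(\mathbb C)$ with $\bar\partial\chi$ supported in $\Omega$. By the Cauchy–Pompeiu formula, $G\bar\partial\chi\mapsto\chi(0)$ is a well defined bounded functional on a subspace of $C_0(\Omega)$. Its norm is $1/\sigma_1(G)$.

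By the Hahn–Banach theorem there is a measure $\tau$ on $\Omega$ with

$$
\chi(0)=\int\bar\partial\chi\,d\tau,\qquad\int G^{-1}d|\tau|=1/\sigma_1(G).
$$

Testing with $\chi\in C_c^\infty(\Omega)$ shows that $d\tau=h\,d^2z$ with $h$ holomorphic in $\Omega$. Next test with $\chi=z^l\eta$, where $l\ge0$ and $\eta$ is a radial $1$-cutoff. The integral equals $-\pi$ times the coefficient of $z^{-l-1}$ in the Laurent series of $h$. Hence $-\pi zh$ extends holomorphically to $D_2$, with value $1$ at the origin.

Let $\tilde h$ be the corresponding function for $1/G$. The function $|\pi^2z^2h\tilde h|^{1/2}$ is subharmonic in $D_2$ and equals $1$ at the origin. Its circular means are therefore at least $1$, and

$$
2\le\int_\Omega|h\tilde h|^{1/2}d^2z\le\Big(\int_\Omega\frac{|h|}G\Big)^{1/2}\Big(\int_\Omega G|\tilde h|\Big)^{1/2}=\big(\sigma_1(G)\,\sigma_1(1/G)\big)^{-1/2}.\qquad∎
$$

A single annulus costs a logarithmic factor in the next estimate. We remove this factor by averaging over many annuli, which is the only place where (A2) is used.

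**Lemma 4.** *Let $t>0$ and $R\ge1$. Suppose that $\sum1/j=\infty$, the sum being over all $j\ge1$ with $\sigma_{2^j}(g)<t$. Then there are $\chi\in C_c^\infty(\mathbb C)$, holomorphic in $D_R$ with $\chi(0)=1$, and a bounded operator $A:\mathcal H_0\to\mathcal H_1$, such that $Ef=\chi f-Af$ satisfies*

*(i) $\|E\|_{HS}\le Ct$, as an operator from $\mathcal H_0$ to $L^2(\mu_1)$;*

*(ii) $|Ef(z)|\le Ct\,|z|R^{-1}\sqrt{K_1(z)}\,\|f\|$ for $|z|\le R/2$;*

*(iii) $|\langle Af,\xi_1\rangle|\le Ct\sup_{|a|\ge R}|f(a)|/\sqrt{K_0(a)}$.*

*Here $C$ depends only on $\rho$.*

*Proof.* Choose finitely many of the given indices $j$, all with $2^j\ge R$, and weights $0<c_j\le1/j$ with $\sum c_j=1$. Choose $2^j$-cutoffs $\chi_j$ with $|g\bar\partial\chi_j|\le t2^{-j}$. Put $\chi=\sum c_j\chi_j$ and $F=g\bar\partial\chi/\pi$. Then $F$ is supported in the annuli $\Omega_j=\{2^j<|a|<2^{j+1}\}$, and

$$
|F|\le tc_j2^{-j}\ \text{ on }\Omega_j,\qquad\int\frac{|F(a)|}{|a|}\,d^2a\le Ct. \tag{3}
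$$

For $\Phi\in C_c^\infty(\mathbb C)$ define

$$
T\Phi(z)=\frac1\pi\int\bar\partial\Phi(a)\,\frac{K_1(z,a)}{K_1(a)\,(z-a)}\,d^2a .
$$

We claim that $\Phi-T\Phi\in\mathcal D_1$. By a partition of unity we may assume that some $h\in\mathcal H_1$ has no zero on $\operatorname{supp}\Phi$. The Cauchy–Pompeiu formula for $\Phi/h$ gives

$$
\Phi-T\Phi=\frac1\pi\int\bar\partial\Phi(a)\,q_a\,d^2a,\qquad q_a(z)=\frac1{z-a}\left(\frac{h(z)}{h(a)}-\frac{K_1(z,a)}{K_1(a)}\right).
$$

By Lemma 2(b), $q_a$ lies in $\mathcal D_1$ and has bounded norm for $a\in\operatorname{supp}\Phi$. This proves the claim. It also shows that $f\mapsto\chi f-T(\chi f)$ is bounded from $\mathcal H_0$ to $\mathcal D_1$.

Now define

$$
Mf=\int\frac{F(a)}a\,\langle f,k^0_a\rangle\,k^1_a\,d^2a\in\mathcal H_1,\qquad Af=\chi f-T(\chi f)-Mf .
$$

Then

$$
Ef(z)=T(\chi f)(z)+Mf(z)=\int F(a)\,\langle f,k_a^0\rangle\,\frac{z\,k_a^1(z)}{a\,(z-a)}\,d^2a .
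$$

With (3) and $|k_a^1(z)|\le\sqrt{K_1(z)}$ this gives (ii). Since $\langle Af,\xi_1\rangle=-\langle Mf,\xi_1\rangle$, we also get (iii).

By (3), $\|M\|_{HS}\le Ct$. For (i) it remains to bound the operator $Q:\mathcal H_0\to L^2(\rho)$ given by

$$
Qf(z)=\frac{T(\chi f)(z)}{\sqrt{K_1(z)}}=\int F(a)\,\langle f,k_a^0\rangle\,\frac{P_1(z,a)}{z-a}\,d^2a .
$$

By (A2) there is $\kappa\ge1$ with $\rho(D_{2^{j+2}})\le C4^{\kappa j}$. Put $\delta_j=2^{(1-\kappa)j}$, and split the integral over $\Omega_j$ at $|z-a|=\delta_j$.

In the near part from $\Omega_j$ we use $|P_1|\le1$ and $\|k_a^0\|=1$. Its squared Hilbert–Schmidt norm is at most

$$
\rho(D_{2^{j+2}})\,\big(tc_j2^{-j}\cdot2\pi\delta_j\big)^2\le Ct^2c_j^2 .
$$

So the near parts together have Hilbert–Schmidt norm at most $Ct$.

Let $Q'$ be the sum of the far parts. Lemma 2(a) gives $\int|P_1(z,a)|^2d\rho(z)\le1$. Hence, for $\varphi\in L^2(\rho)$,

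$$
|\langle Q'f,\varphi\rangle|\le t\sum_jc_j\int_{\Omega_j}2^{-j}|\langle f,k_a^0\rangle|\left(\int_{|z-a|\ge\delta_j}\frac{|\varphi(z)|^2}{|z-a|^2}\,d\rho(z)\right)^{1/2}d^2a .
$$

Let $I_j(z)$ be the integral of $|z-a|^{-2}$ over $\{a\in\Omega_j:|z-a|\ge\delta_j\}$. It is at most $Cj$ if $2^{j-1}\le|z|\le2^{j+2}$, and at most $C$ otherwise. Since $c_j\le1/j$ and $\sum c_j=1$, we have $\sum_jc_jI_j(z)\le C$ for every $z$. The Cauchy–Schwarz inequality now gives

$$
\|Q'f\|^2\le Ct^2\sum_jc_j4^{-j}\int_{\Omega_j}|\langle f,k_a^0\rangle|^2\,d^2a .
$$

Summing over an orthonormal basis of $\mathcal H_0$ yields $\|Q'\|_{HS}^2\le Ct^2$. ∎

**Lemma 5.** *After interchanging the indices $0$ and $1$ if necessary, there exist:*

- *functions $\chi_m\in C_c^\infty(\mathbb C)$, holomorphic in $D_m$, with $\chi_m(0)=1$;*
- *bounded operators $A_m:\mathcal H_0\to\mathcal H_1$;*
- *a number $\gamma_\infty$ with $|\gamma_\infty|^2(\theta_1-\theta_0)\le0$;*

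*such that, with $\Gamma_m=g\chi_m\oplus\gamma_\infty$,*

$$
\chi_mf-A_mf\to0\ \text{ locally uniformly, for each }f\in\mathcal H_0, \tag{4}
$$

$$
\|\Gamma_mV_0-V_1A_m\|_{HS}\to0. \tag{5}
$$

*Proof.* With $E_mf=\chi_mf-A_mf$, the operator in (5) is

$$
f\mapsto\Big(E_mf/\sqrt{K_1},\ \ \gamma_\infty\sqrt{\theta_0}\,\langle f,\xi_0\rangle-\sqrt{\theta_1}\,\langle A_mf,\xi_1\rangle\Big). \tag{6}
$$

Label the two limits so that $\theta_1\le\theta_0$, and let $J_t=\{j\ge1:\sigma_{2^j}(g)<t\}$.

Suppose first that $\sum_{j\in J_t}1/j<\infty$ for every $t$. By Lemma 3, $\sigma_{2^j}(1/g)<1/m$ for all $j\notin J_m$. Interchange the indices and apply Lemma 4 with $t=1/m$ and $R=m$. Then (4) and (5) hold with $\gamma_\infty=0$.

Otherwise $\sum_{j\in J_t}1/j=\infty$ for some $t$. Apply Lemma 4 with this $t$ and $R=m$. Then (4) holds. The operators $E_m$ are bounded in Hilbert–Schmidt norm, so by (4) they tend weakly to zero in the Hilbert space of Hilbert–Schmidt operators.

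By (iii) the functionals $\ell_m(f)=\langle A_mf,\xi_1\rangle$ are uniformly bounded. If $zf\in\mathcal H_0$, then $|f(a)|/\sqrt{K_0(a)}\le\|zf\|/|a|$, so $\ell_m(f)\to0$. Every weak limit of $\ell_m$ therefore vanishes on $\mathcal D_0$. Along a subsequence, $\ell_m$ tends weakly to $\lambda\langle\cdot,\xi_0\rangle$ for some $\lambda\in\mathbb C$.

By Mazur's theorem we may replace $(\chi_m,A_m)$ by convex combinations of later terms so that both convergences hold in norm. This preserves (4) and the properties of $\chi_m$. Take $\gamma_\infty=\lambda\sqrt{\theta_1/\theta_0}$ if $\theta_0>0$. If $\theta_0=0$, then $\theta_1=0$ and we take $\gamma_\infty=0$. Now (6) gives (5). ∎

We can now finish the comparison. Let $\Pi_i=V_iV_i^*$, an orthogonal projection on $L^2(\rho)\oplus\mathbb C$. Because the two limits have the same density, (2) gives

$$
\begin{aligned}
\|\Pi_1\Gamma_m(1-\Pi_0)\|_{HS}^2-\|(1-\Pi_1)\Gamma_m\Pi_0\|_{HS}^2
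&=\|\Pi_1\Gamma_m\|_{HS}^2-\|\Gamma_m\Pi_0\|_{HS}^2\\
&=|\gamma_\infty|^2(\theta_1-\theta_0)\le0 .
\end{aligned}
$$

By (5), $(1-\Pi_1)\Gamma_m\Pi_0\to0$ in Hilbert–Schmidt norm. Hence $V_1^*\Gamma_m(1-\Pi_0)\to0$ as well. Also by (5), $V_1^*\Gamma_m\Pi_0-A_mV_0^*\to0$. Adding these gives $V_1^*\Gamma_m-A_mV_0^*\to0$ in norm. Together with (4) this shows that, for every compactly supported $\varphi\in L^2(\rho)$,

$$
\chi_m\,V_0^*\varphi-V_1^*(g\chi_m\varphi)\to0\quad\text{locally uniformly.} \tag{7}
$$

Let $\varphi_0$ be the restriction of $P_0(\cdot,0)$ to a large disc, and put $f=V_0^*\varphi_0$. Then $f(0)=\sqrt{K_0(0)}\int|\varphi_0|^2d\rho$, which is positive by Lemma 2(a). Let $t_m=\|g\chi_m\varphi_0\|_{L^2(\rho)}$. By (7),

$$
|\chi_m(z)f(z)|\le t_m\sqrt{K_1(z)}+o(1)
$$

locally uniformly. Setting $z=0$ gives $\liminf t_m>0$. The maximum principle, applied on circles that avoid the zeros of $f$, shows that $\chi_m/t_m$ is locally bounded. A subsequence converges to an entire function $\chi$. It is not identically zero, because $\|g\chi\varphi_0\|_{L^2(\rho)}=1$.

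Divide (7) by $t_m$ and pass to the limit. Since $\varphi$ is arbitrary,

$$
\chi(z)\,k_w^0(z)=g(w)\chi(w)\,k_w^1(z)\qquad(z\in\mathbb C,\ w\in\operatorname{supp}\rho).
$$

The left side does not vanish identically in $z$, so $\chi$ has no zero on $\operatorname{supp}\rho$. With $\gamma=g\chi$ the identity reads

$$
P_0(z,w)=\gamma(z)^{-1}P_1(z,w)\,\gamma(w)\qquad(z,w\in\operatorname{supp}\rho). \tag{8}
$$

The two limits therefore have the same determinants on $\operatorname{supp}\rho$.

By Lemmas 1 and 2, every subsequence of $r_l^{(n)}$ has a further subsequence that converges locally uniformly on $\mathbb C^l$. By (8), the limit on $(\operatorname{supp}\rho)^l$ depends only on $\rho$. The bound $r_l^{(n)}\le1$ dominates the series for the Laplace functional, so the point processes converge as well. We have proved the main result.

**Theorem.** *To each admissible measure $\rho$ that is a vague limit of mean densities there corresponds a determinantal point process $X_\rho$, with correlation measures $r_l^\rho\rho^{\otimes l}$, such that the following holds. For every sequence of ensembles with $\rho_n\to\rho$ vaguely:*

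- *$r_l^{(n)}\to r_l^\rho$ locally uniformly on $(\operatorname{supp}\rho)^l$, for each $l$;*
- *all correlation measures converge vaguely to those of $X_\rho$;*
- *the eigenvalue process converges in law to $X_\rho$.*

Lemma 6 below shows that every admissible $\rho$ is such a limit.

The condition $\rho_n\to\rho$ is also necessary for convergence in law to $X_\rho$. Indeed, the variance of the number of eigenvalues in a set is at most its mean, so tightness of the counts implies their uniform integrability.

To identify $X_\rho$ it is enough to know one solvable model with limiting density $\rho$. Some examples are collected in Table I. For each row, *an arbitrary sequence of ensembles converges to the stated process if and only if its mean density converges to the stated measure.*

## V. Level Spacing Statistics

We first note that any nonatomic density can be prescribed exactly. This is a known case of the existence of balanced metrics [17], and the short proof is included for completeness.

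**Lemma 6.** *For every nonatomic probability measure $\nu$ on $\mathbb C$ and every $N$, there is an ensemble $(\mu,N)$ with mean density $N\nu$.*

*Proof.* Let $p(z)=(1,z,\dots,z^{N-1})^T$ and $\hat p=p/|p|$. We minimize $\int\log(\hat p^*G\hat p)\,d\nu$ over positive matrices $G$ with $\det G=1$.

Since $\nu$ has no atoms, compactness of the unit sphere gives $\delta\in(0,1)$ with $\nu\{|x^*\hat p|^2<\delta\}\le1/(2N)$ for all unit vectors $x$. If $\Lambda$ is the largest eigenvalue of $G$, the smallest is at least $\Lambda^{1-N}$. The functional is then at least $\frac12\log\Lambda+\log\delta$, so a minimum exists.

At the minimum, $N\int pp^*(p^*Gp)^{-1}d\nu=G^{-1}$. This says that $K(z,w)=p(w)^*Gp(z)$ is the reproducing kernel for $d\mu=N\,d\nu/K(z)$. ∎

Every admissible $\rho$ is a vague limit of nonatomic measures of integer mass. So each admissible density defines exactly one universality class.

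The Theorem also answers the question of [4] about the spacing distribution, under a hypothesis that involves only the global density.

**Corollary 1.** *Let $(\mu_N,N)$ be ensembles such that $\rho_N/N$ converges in total variation to $\nu(z)\,d^2z$, where $\nu$ is any probability density. Choose an eigenvalue $\lambda$ uniformly at random. Let $d$ be its distance to the nearest other eigenvalue, and put $S=\sqrt{\pi N\nu(\lambda)}\;d$. Then, for $s>0$,*

$$
\operatorname{Prob}(S>s)\longrightarrow\prod_{l\ge1}\Big(e^{-s^2}\sum_{i=0}^l\frac{s^{2i}}{i!}\Big). \tag{9}
$$

*The limit is the Ginibre spacing law, with density $2s^3-s^5+\cdots$.*

*If instead the $\mu_N$ live on $\mathbb R$ and $\rho_N/N\to\nu(x)\,dx$ in total variation, then $N\nu(\lambda)\,d$ converges in law to the nearest neighbor distance of the sine process.*

*Proof.* For $\nu(a)>0$, let $\rho_{N,a}$ be the image of $\rho_N$ under $z\mapsto\sqrt{\pi N\nu(a)}\,(z-a)$. Let $\epsilon_N(a)$ be the total variation of $\rho_{N,a}-d^2z/\pi$ on $D_R$. By Fubini's theorem, for each $\delta>0$,

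$$
\int_{\nu\ge\delta}\epsilon_N(a)\,d^2a\le\frac{R^2}\delta\Big(\|\rho_N/N-\nu\|_{TV}+\sup_{|u|\le R/\sqrt{\pi N\delta}}\|\nu(\cdot+u)-\nu\|_{L^1}\Big)\to0 .
$$

So every subsequence has a further subsequence along which, for $\nu$-almost every $a$, $\rho_{N,a}\to d^2z/\pi$ locally in total variation.

Fix such an $a$. Given $\lambda=a$, the probability that $S>s$ is

$$
\sum_{l\ge0}\frac{(-1)^l}{l!}\int_{|z_i|\le s}r_{l+1}(0,z_1,\dots,z_l)\prod_i d\rho_{N,a}(z_i),
$$

where $r_{l+1}$ belongs to the rescaled ensemble. The terms are dominated by $C^l/l!$. By the Theorem they converge to the corresponding terms for the Ginibre process, whose sum is the right side of (9) [1,3].

Finally, $\lambda$ has law $\rho_N/N$, which may be replaced by $\nu$. Dominated convergence gives (9). The proof on the line is the same. ∎

In particular, Corollary 1 applies to the ensembles of Lemma 6 with any probability density $\nu$. These are the ensembles that Balian's maximum entropy prescription [18] attaches to a given level density. Their weights are defined only implicitly and depend on $N$, and $\nu$ may be discontinuous everywhere. For them $\rho_{N,a}\to d^2z/\pi$ at every Lebesgue point $a$ with $\nu(a)>0$. Thus the Ginibre limit holds at each such point, and likewise the sine limit on the line.

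In a general class the spacing law depends on $\rho$, but the exponent of repulsion does not.

**Corollary 2.** *Let $\rho$ be admissible with $\rho(\mathbb C)>1$. Suppose that near $b$ it has a density with respect to area which is continuous and positive at $b$. Given a point of $X_\rho$ at $b$, the probability of another point within distance $s$ is $cs^4(1+o(1))$ as $s\to0$, with $c>0$. In this sense the repulsion is exactly cubic.*

*Proof.* Let $(f_j)$ be an orthonormal basis of $\{f\in\mathcal H:f(b)=0\}$. Then

$$
r_2(b,z)=\frac{\sum_j|f_j(z)|^2}{K(z)}=\omega|z-b|^2+O(|z-b|^3),\qquad\omega=\frac{\sum_j|f_j'(b)|^2}{K(b)} .
$$

By Lemma 2(a), $\dim\mathcal H\ge\rho(\mathbb C)>1$, so some nonzero $f$ vanishes at $b$. By Lemma 2(b) we can arrange that this zero is simple. Hence $\omega>0$.

The expected number of other points within distance $s$ is therefore $cs^4(1+o(1))$ with $c>0$. By Hadamard's inequality the expected number of pairs of such points is $O(s^8)$. ∎

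## VI. Conclusion

It has been shown that, for normal matrix models with arbitrary weights, the limiting mean density determines all local correlations, provided it has polynomial growth and no atom of mass one or more. The same argument covers the bulk, soft and hard edges, the real line and lattices. It shows that the spacing distribution is universal, as suggested in [4], whenever the normalized density converges in $L^1$ on the plane.

The argument gives no rate of convergence. It does not decide whether the density converges for a given potential, but it reduces universality to that question. Condition (A1) prevents eigenvalues from being pinned at a point. Condition (A2) was used only in Lemma 4, and we do not know whether it can be dropped.

**Table I.** Some admissible densities and the processes that they determine. Here $x=\operatorname{Re}z$.

| Limiting density $\rho$ | Process $X_\rho$ | Solvable model |
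|---|---|---|
| $\pi^{-1}d^2z$ | Ginibre | Gaussian normal, bulk [2] |
| $(2\pi)^{-1}\operatorname{erfc}(\sqrt2\,x)\,d^2z$ | Ginibre edge | Gaussian normal, edge [13,19] |
| $dx$ on $\mathbb R$ | sine | GUE, bulk [1] |
| $[\mathrm{Ai}'(x)^2-x\,\mathrm{Ai}(x)^2]\,dx$ on $\mathbb R$ | Airy | GUE, edge [20] |
| $\frac14[J_\alpha^2-J_{\alpha+1}J_{\alpha-1}](\sqrt x)\,dx$ on $x>0$, $\alpha>-1$ | Bessel | Laguerre, hard edge [20] |
| $\vartheta\sum_{j\in\mathbb Z}\delta_j$, $0<\vartheta<1$ | discrete sine | Krawtchouk, bulk [21] |
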